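\documentclass[12pt]{amsart}
\usepackage[a4paper,hmargin=2cm,vmargin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SDP}{\operatorname{SDP}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\xs}{x^\star}
\newcommand{\xt}{x^{\star\top}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{Optimal Semidefinite Programs for the Inhomogeneous Spiked Wigner Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether maximum likelihood and its semidefinite relaxation reach the recovery threshold of the spiked Wigner model when the noise is inhomogeneous. We locate the transition of the relaxation for every bounded noise profile and every bounded weighting of the observations. The inverse-variance weights prescribed by the likelihood miss the threshold unless the profile is regular or biregular, and they can miss it by an arbitrarily large factor. Up to scale, exactly one weighting reaches it: the inverse variance of entry $(i,j)$ must be multiplied by $\sqrt{v_iv_j}$, where $v$ is the Perron vector of the matrix of inverse variances. The resulting method needs no block structure and tolerates adversarial corruptions. We also show that exact maximum likelihood can be close to random guessing on a block that PCA recovers almost perfectly. Finally, we extend the transition to sparse graphs with heterogeneous degrees.
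\end{abstract}

\maketitle

\section{Introduction}

Semidefinite relaxation of maximum likelihood is a standard way to estimate a signal from pairwise measurements. In the spiked Wigner model it has the same threshold as PCA \cite{MS,JMR}, and it is far less sensitive to perturbations of the data.

We study it when the measurements have unequal quality. The signal $\xs\in\mathbb R^N$ has i.i.d.\ entries with law $\mathbb P_0$ and second moment one, and the data are
\begin{equation}\label{model}
Y=\frac{1}{\sqrt N}\,\xs\xt+A\odot\sqrt\Delta .
\end{equation}
Here $A$ is an independent GOE matrix with $\E A_{ij}^2=1+1_{i=j}$, and $\Delta$ is a known symmetric $N\times N$ matrix of variances. The product $\odot$, square roots and fractions act entrywise, and $D_a$ is the diagonal matrix with diagonal $a$. The signal-to-noise ratio is
\[
\lambda(\Delta)=\|K\|_{op},\qquad K=\frac1{N\Delta}.
\]
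For block-constant profiles, Pak, Ko and Krzakala \cite{PKK} linearized approximate message passing (AMP) and obtained the matrix
\begin{equation}\label{Ytilde}
\tilde Y=\frac{1}{\sqrt N\Delta}\odot Y-D_{K\one}.
\end{equation}
They conjectured that its top eigenvector correlates with $\xs$ exactly when $\lambda(\Delta)>1$. This was proved in \cite{MKK,BCSvH}.

For a signal in $\{\pm1\}^N$, the maximum likelihood estimator maximizes $x^\top\tilde Yx$ over the hypercube, where the diagonal term is constant. Its relaxation uses the same weights $1/\Delta$ as \eqref{Ytilde} and chooses its own diagonal correction by duality. Does it also reach $\lambda(\Delta)=1$, and if not, how should the observations be weighted? \textbf{We prove the following.}
\begin{itemize}
\item The relaxation with weights $w$ has a sharp transition, governed by an explicit ratio $\lambda_w\le\lambda(\Delta)$.
\item Equality holds for a single weighting up to scale. It is built from the Perron vector of $K$, and it generally differs from the weighting given by the likelihood.
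\item Solving the likelihood problem exactly does not remove the defect.
\item The transition persists on sparse graphs of large constant degree. In the degree-corrected block model, the modularity matrix should be \emph{multiplied} on both sides by the square root of the expected degrees, which is the opposite of the usual normalization.
\end{itemize}

\paragraph{\textbf{Related work}}
The closest result is due to Montanari and Sen \cite{MS}, who proved Theorems~\ref{main} and~\ref{sparse} in their essential form for constant $\Delta$ and $w$. We borrow two of their ideas: inserting a clipped informative vector into a rescaled solution of the problem without signal, and passing to sparse graphs by rank reduction and Lindeberg's method. Feasible points built from sums over walks appear in \cite{FM}. Without a signal, relaxations with several types of vertices were studied for random lifts in \cite{MOSW}, and optimization over products of spheres in \cite{HS}. The analyses \cite{GV,CLX} allow heterogeneous graphs but lose constant factors. Larger programs, built from counts of long walks, work robustly near the threshold of the sparse block model \cite{BMR,DDNS}. For PCA in a spiked covariance model, inverse-variance weights are known to be suboptimal \cite{HYFB}.

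The information-theoretic limits of \eqref{model} were found in \cite{BR,GKKZ}. For a uniform sign prior and bounded $1/\Delta$, De and Kunisky \cite[Theorem~1.11]{DK} showed that no test detects the spike with vanishing error when $\lim\lambda(\Delta)<1$, with or without blocks. They left the matching algorithmic statement open for profiles without blocks.

\section{Main results}

\paragraph{\textbf{Weighted semidefinite programs}}
Let $w$ be a deterministic symmetric matrix of nonnegative weights. We consider
\[
\SDP(M_w)=\max\{\langle M_w,X\rangle:\ X\succeq0,\ X_{ii}=1\},\qquad M_w=\frac{w\odot Y}{\sqrt N}.
\]
The relaxation of maximum likelihood is the case $w=1/\Delta$. For feasible $X$, write $\gap(X)=\SDP(M_w)-\langle M_w,X\rangle$. Define
\begin{equation}\label{lw}
r_i=\Big(\frac1N\sum_jw_{ij}^2\Delta_{ij}\Big)^{1/2},\qquad
T_{ij}=\frac{w_{ij}}{N\sqrt{r_ir_j}},\qquad \lambda_w=\|T\|_{op}^2 .
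\end{equation}
Unobserved entries are allowed. They have $\Delta_{ij}=\infty$ and $w_{ij}=0$, with the convention $0\cdot\infty=0$.

\begin{assumption}\label{ass}
There is a constant $B\ge1$, independent of $N$, such that
\begin{enumerate}
\item $1/\Delta_{ij}\le B$ and $w_{ij}^2\Delta_{ij}\le B$ for all $i,j$, so that $w_{ij}\le B$;
\item $r_i\ge1/B$ for all $i$;
\item $\lambda_w$ converges to a limit $\lambda_\infty$.
\end{enumerate}
\end{assumption}

\paragraph{\textbf{The transition}}
Our first result shows that the program succeeds or fails according to the position of $\lambda_w$ relative to one.

\begin{theorem}[Transition of the weighted program]\label{main}
Suppose that Assumption~\ref{ass} holds.
\begin{enumerate}
\item[(i)] If $\lambda_\infty\le1$, or if the spike is removed from \eqref{model}, then $\SDP(M_w)=2\sum_ir_i+o_P(N)$.
\item[(ii)] If $\lambda_\infty<1$, there is $C$ such that for every deterministic symmetric matrix $a$ with entries in $[-1,1]$, uniformly over feasible $X$,
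\[
|\xt(a\odot X)\xs|\le CN\gap(X)+o_P(N^2).
\]
\item[(iii)] If $\lambda_\infty>1$, there is $c>0$ such that, with probability tending to one, $\SDP(M_w)\ge2\sum_ir_i+3cN$ and every feasible $X$ with $\gap(X)\le cN$ satisfies
\[
\xt(w\odot X)\xs\ge cN^2 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
In case (iii) the value of the program detects the spike. Moreover $cB^{-2}\,w\odot X$ estimates $\xs\xt$ with squared error at most $\|\xs\|^4-c^2B^{-2}N^2$, which is weak recovery. In case (ii), no bounded deterministic reweighting of a maximizer correlates with $\xs\xt$. We do not compute the limiting overlap for $\lambda_\infty\ge1$.
\end{remark}

\paragraph{\textbf{Optimal weights}}
Suppose that $K$ is irreducible. Let $v>0$ be its Perron vector, normalized by $\max_iv_i=1$, and set
\begin{equation}\label{wstar}
w^\star_{ij}=\frac{\sqrt{v_iv_j}}{\Delta_{ij}} .
\end{equation}

\begin{theorem}[Uniqueness of the optimal weights]\label{opt}
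For every $w$ with all $r_i>0$ we have $\lambda_w\le\lambda(\Delta)$, with equality if and only if $w$ is proportional to $w^\star$. For the likelihood weights,
\[
\lambda_{1/\Delta}=\big\|D_{K\one}^{-1/4}\,K\,D_{K\one}^{-1/4}\big\|_{op}^2 .
\]
This equals $\lambda(\Delta)$ if and only if $K$ is regular (its row sums are constant) or biregular (its support is bipartite and its row sums are constant on each side).
\end{theorem}

\begin{corollary}[Robust recovery at the threshold]\label{robust}
Suppose that $1/\Delta$ and $1/v$ have bounded entries and that $\lim\lambda(\Delta)>1$. Then Theorem~\ref{main}(iii) holds for $w^\star$. With probability tending to one, its overlap bound also holds for all maximizers computed from any symmetric $Y'$ such that
\[
\|w^\star\odot(Y'-Y)\|_{\infty\to1}\le cN^{3/2}/4,\qquad\text{where }\ \|M\|_{\infty\to1}=\max_{s,s'\in\{\pm1\}^N}s^\top Ms' .
\]
\end{corollary}

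The boundedness conditions hold for every irreducible block profile, and for every profile whose variances are bounded above and below. For sign priors, the detection threshold is optimal by \cite{DK}. An adversary may change a small multiple of $N^{3/2}$ entries by one each, or a single entry by $N$. The latter change localizes the top eigenvector of \eqref{Ytilde} on two coordinates. Unlike \eqref{Ytilde}, the program needs $\Delta$ only up to a scalar, so the strength of the signal may be unknown.

\paragraph{\textbf{Exact maximum likelihood}}
The loss in Theorem~\ref{opt} can be arbitrarily large, and the unrelaxed estimator suffers from it too.

\begin{theorem}[Failure of maximum likelihood]\label{mle}
Let $\mathbb P_0$ be uniform on $\{\pm1\}$ and let $\varepsilon\in(0,1)$. There is a profile with two blocks $C_1,C_2$, of fixed proportions and fixed finite variances, with the following properties.
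\begin{enumerate}
\item[(i)] $\lambda(\Delta)\ge1/\varepsilon$ and $\lambda_{1/\Delta}\le\varepsilon$.
\item[(ii)] The top eigenvector of $(Y_{ij})_{i,j\in C_1}$ has limiting squared cosine $1-\varepsilon$ with $(\xs_i)_{i\in C_1}$.
\item[(iii)] The maximum likelihood estimator $\hat x\in\{\pm1\}^N$ satisfies
\[
\limsup_{N\to\infty}\E\Big(\frac1{|C_1|}\sum_{i\in C_1}\hat x_i\xs_i\Big)^2\le\varepsilon .
\]
\end{enumerate}
\end{theorem}

In this example $C_2$ is large and poorly measured. The likelihood gains more from fitting the noise between the blocks than from fitting the signal inside $C_1$, as in the incidental parameter problem of Neyman and Scott \cite{NS}. We prove that the overlap in (iii) is small, but not that it vanishes.

\paragraph{\textbf{Sparse graphs}}
Let $\xs$ be uniform on $\{\pm1\}^N$ and fix $d>1$. Given $\xs$, draw a graph with independent edges and adjacency matrix $G$, and define $Y$ by $Y_{ii}=0$ and, for $i\ne j$,
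\begin{equation}\label{graph}
\mathbb P(G_{ij}=1)=dK_{ij}\Big(1+\frac{\xs_i\xs_j}{\sqrt d}\Big),\qquad
Y_{ij}=\sqrt{\frac Nd}\,\Delta_{ij}\,(G_{ij}-dK_{ij}).
\end{equation}

\begin{theorem}[Large constant degree]\label{sparse}
Suppose that Assumption~\ref{ass} holds and that $\Delta_{ij}\le B$. For every $\varepsilon>0$ there is $d_0$ such that, for all $d\ge d_0$, Theorem~\ref{main} holds for \eqref{graph} with $o_P(N)$ and $o_P(N^2)$ replaced by terms that are at most $\varepsilon N$ and $\varepsilon N^2$ in absolute value with probability tending to one.
\end{theorem}

The degree-corrected block model is the case $1/\Delta_{ij}=\theta_i\theta_j$, where $\theta_i$ is proportional to the expected degree of $i$. Multiplying the modularity matrix $G-dK$ entrywise by $(\theta_i\theta_j)^p$ amounts to taking $w_{ij}=(\theta_i\theta_j)^{1+p}$. With $m_s=N^{-1}\sum_i\theta_i^s$, formula \eqref{lw} gives $\lambda_w=m_{3/2+p}^2/m_{1+2p}$:
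\[
\begin{array}{l|c|c}
\text{matrix}&p&\lambda_w\\\hline
\text{normalized modularity}&-1/2&m_1^2\\
\text{modularity}&0&m_{3/2}^2/m_1\\
\text{Perron weights}&1/2&m_2
\end{array}
\]
These values increase strictly unless $\theta$ is constant. Only the last matches the information-theoretic bound of \cite{GLM}.

\section{The value of the inhomogeneous semidefinite program}

This section proves Theorem~\ref{main}. A change of variables turns any weighted noise into one whose variance profile has norm exactly one. For that profile, the matrix \eqref{Ytilde} provides a dual solution and linear AMP provides a primal one.

\paragraph{\textbf{Reduction to a critical profile}}
Replace $X$ by $D_r^{1/2}XD_r^{1/2}$. The constraints become $X_{ii}=r_i$ and the objective becomes $\langle W+Z,X\rangle$, where
\begin{equation}\label{reduce}
W=\sqrt P\odot A,\qquad P_{ij}=\frac{w_{ij}^2\Delta_{ij}}{Nr_ir_j},\qquad Z=T\odot\xs\xt .
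\end{equation}
The definition of $r$ gives $Pr=r$. Set
\[
b=P\one,\qquad L=I+D_b-W .
\]
Every feasible $X$ satisfies $\langle I+D_b,X\rangle=\sum_ir_i+r^\top P\one=2\sum_ir_i$. The value of the program is therefore $2\sum_ir_i+\mathcal V(Z)$, where
\[
\mathcal V(Z)=\max\{\langle Z-L,X\rangle:\ X\succeq0,\ X_{ii}=r_i\}.
\]

\begin{proposition}\label{core}
Fix $B\ge1$. Let $P$ be symmetric with entries in $[0,B/N]$, and let $r\in[1/B,B]^N$ satisfy $Pr=r$. Let $Z$ be deterministic and symmetric with $\|Z\|_F\le B$. Then, uniformly in these data, $\operatorname{Var}\mathcal V(Z)=O(N)$ and
\begin{equation}\label{twosided}
-o(N)\le\E\mathcal V(Z)\le BN(\lmax(Z)-1)_++o(N).
\end{equation}
Moreover, for each $\eta>0$ there is $c=c(B,\eta)>0$ such that $\E\mathcal V(Z)\ge cN-o(N)$ whenever some $\phi\in[-B,B]^N$ satisfies $\phi^\top Z\phi\ge\|\phi\|^2+\eta N$.
\end{proposition}

The next three lemmas are stated under these hypotheses. Note that $P^k\one\le BP^kr\le B^2$ entrywise for all $k$.

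\paragraph{\textbf{A dual solution from the spectral method}}
We use the following bound, which combines \cite{BBvH} with Lehner's formula \cite{Leh}; see \cite[Theorem~1.1 and (1.6)]{BCSvH}. If $W$ is a centered symmetric Gaussian matrix and $H$ is deterministic and symmetric, then
\begin{equation}\label{lehner}
\E\lmax(H+W)\le\inf_{Q\succ0}\lmax\big(H+Q^{-1}+\E[WQW]\big)+C\big(\|\operatorname{Cov}W\|_{op}\|\E W^2\|_{op}\big)^{1/4}(\log N)^{3/4}.
\end{equation}
Here $C$ is universal and $\operatorname{Cov}W$ is the covariance matrix of the entries. In our setting $\|\operatorname{Cov}W\|_{op}\le2B/N$ and $\|\E W^2\|_{op}\le2B$, so the last term is $o(1)$.

\begin{lemma}\label{dual}
We have $\E\lmax(Z-L)\le(\lmax(Z)-1)_++o(1)$.
\end{lemma}

\begin{proof}
Fix $\varepsilon\in(0,1)$, and put $s=(1-\varepsilon)/\max(1,\lmax(Z))$ and $Q=(I-sZ)^{-1}$. Then $0\prec Q\preceq I/\varepsilon$ and $\|Q-I\|_F=\|sZQ\|_F\le B/\varepsilon$. If $q$ is the diagonal of $Q$, then
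\[
\E[WQW]=D_{Pq}+P\odot Q=D_b+O(N^{-1/2})
\]
in operator norm. Applying \eqref{lehner} with $H=sZ-I-D_b$ gives $\E\lmax(sZ-L)\le o(1)$. Finally $(1-s)\lmax(Z)\le(\lmax(Z)-1)_++\varepsilon$, and $\varepsilon$ is arbitrary.
\end{proof}

The eigenvalues of $L$ and $W$ are $O(N^{-1/2})$-Lipschitz functions of $A$. Gaussian concentration and the case $Z=0$ therefore give
\begin{equation}\label{delta}
L+\delta I\succeq0,\qquad\text{where }\ \delta=\lmax(-L)_+\ \text{ satisfies }\ \E\delta^2\to0 .
\end{equation}
Since $W$ and $-W$ have the same law, it also follows that $\|W\|_{op}$ has bounded moments of every order, and that $\|W\|_{op}\le B+2$ with probability tending to one.

\paragraph{\textbf{A primal solution from linear AMP}}
Consider the linear AMP iteration of \cite{PKK} in matrix form:
\begin{equation}\label{amp}
F_{-1}=0,\qquad F_0=I,\qquad F_{k+1}=WF_k-D_bF_{k-1}.
\end{equation}
As formal power series, $\sum_kt^kF_k=(I-tW+t^2D_b)^{-1}$. Hence each $F_k$ is symmetric, and its derivative with respect to $W$ in a direction $E$ is $\sum_{m+n=k-1}F_mEF_n$.

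Let $p$ be a fixed polynomial in $W$ and in deterministic diagonal matrices of bounded norm. The law of $W$ is invariant under conjugation by diagonal sign matrices, so $\E p$ is diagonal. We write $\tau(p)$ for its diagonal. The Gaussian Poincar\'e inequality and the moment bounds on $\|W\|_{op}$ give, for deterministic vectors $\psi$ and $\phi$,
\begin{equation}\label{poincare}
\operatorname{Var}(\psi^\top p\,\phi)\le C_p\|\psi\|^2\|\phi\|^2/N .
\end{equation}
The next lemma is the state evolution of \eqref{amp} for a general profile. It is a form of freeness over the diagonal \cite{Sh}, and we prove it directly.

\begin{lemma}\label{orth}
For fixed $k,l$ and a deterministic vector $a$ with bounded entries,
\begin{equation}\label{se}
\tau(F_kD_aF_l)=1_{k=l}\,P^ka+O(1/N)
\end{equation}
entrywise. Consequently, for a fixed finite sum $F=\sum_{k\ge0}\alpha_kF_k$,
\begin{equation}\label{energy}
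\tau(FLF)=\alpha_0^2\,\one+\sum_{k\ge1}(\alpha_k-\alpha_{k-1})^2P^k\one+O(1/N).
\end{equation}
\end{lemma}

\begin{proof}
Gaussian integration by parts gives $\E[W_{ij}f(W)]=P_{ij}\E[\partial_Ef(W)]$ with $E=e_ie_j^\top+e_je_i^\top$. For polynomials $p,p'$ as above and $j\ne i$, \eqref{poincare} gives
\[
\E(pEp')_{ji}=\E[p_{jj}p'_{ii}+p_{ji}p'_{ji}]=\tau(p)_j\,\tau(p')_i+O(1/N).
\]
The term $j=i$ has weight $P_{ii}=O(1/N)$. Put $y_{k,l}=\tau(F_kD_aF_l)$. Applying these facts to $\tau(WF_kD_aF_l)$ and using \eqref{amp}, we get
\[
y_{k+1,l}+b\odot y_{k-1,l}=\sum_{m+n=k-1}\big(P\tau(F_m)\big)\odot y_{n,l}+\sum_{m+n=l-1}(Py_{k,m})\odot\tau(F_n)+O(1/N).
\]
The term $m=0$ of the first sum cancels $b\odot y_{k-1,l}$. Taking $a=\one$ and $l=0$, induction shows that $\tau(F_k)=O(1/N)$ for $k\ge1$. The general relation then reduces to $y_{k+1,l}=Py_{k,l-1}+O(1/N)$. Since $y_{k,-1}=0$ and $y_{0,l}=1_{l=0}\,a+O(1/N)$, this proves \eqref{se}.

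Next, $LF_k=(I+D_b)F_k-F_{k+1}-D_bF_{k-1}$. By \eqref{se},
\[
\tau(FLF)=\sum_k\alpha_k^2(P^k\one+P^{k+1}\one)-2\sum_k\alpha_k\alpha_{k+1}P^{k+1}\one+O(1/N),
\]
which is \eqref{energy}.
\end{proof}

We now show that any small vector can be completed to a feasible point at a quartic cost.

\begin{lemma}\label{primal}
There is $C=C(B)$ such that every random vector $u$ with $u_i^2\le r_i$ for all $i$, possibly depending on $W$, satisfies
\[
\E\mathcal V(Z)\ge\E\,u^\top(Z-L)u-C\,\E\sum_iu_i^4-o(N).
\]
\end{lemma}

\begin{proof}
Fix $\ell$ and let $V=\ell^{-1/2}(F_0+\dots+F_{\ell-1})D_r^{1/2}$, with rows $V_i$. By Lemma~\ref{orth}, \eqref{poincare} and $Pr=r$,
\begin{equation}\label{V}
\E(\|V_i\|^2-r_i)^2=O(1/N),\qquad \E\tr V^\top LV=\frac2\ell\sum_ir_i+O(1).
\end{equation}
Rescale each row to have length $(r_i-u_i^2)^{1/2}$, choosing any direction for a zero row, and call the result $V+U$. Then $X=uu^\top+(V+U)(V+U)^\top$ is feasible, and
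\[
\|U_i\|\le\sqrt B\,\big(\big|\|V_i\|^2-r_i\big|+u_i^2\big).
\]
The positivity in \eqref{delta}, together with $\delta\le\|L\|_{op}$, gives
\[
\tr(V+U)^\top L(V+U)\le2\tr V^\top LV+2\delta\|V\|_F^2+4\|L\|_{op}\|U\|_F^2 .
\]
We also have
\[
\big|\tr(V+U)^\top Z(V+U)\big|\le B\|V\|_{op}\big(\|V\|_F+2\|U\|_F\big)+B\|U\|_F^2 .
\]
For fixed $\ell$, the quantities $\|V\|_{op}$, $\|L\|_{op}$ and $\|U\|_F/\sqrt N$ have bounded moments. Also $\|L\|_{op}\le2B+3$ with probability tending to one. By \eqref{delta} and \eqref{V}, the two right-hand sides therefore have total expectation at most $4BN/\ell+C(B)\,\E\sum_iu_i^4+o(N)$. Let $N\to\infty$ and then $\ell\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{core}]
Feasible matrices have entries bounded by $B$. Thus $\mathcal V(Z)$ is an $O(\sqrt N)$-Lipschitz function of $A$, and its variance is $O(N)$. The upper bound in \eqref{twosided} follows from $\mathcal V(Z)\le\lmax(Z-L)\sum_ir_i$ and Lemma~\ref{dual}. The lower bound is Lemma~\ref{primal} with $u=0$.

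For the last claim, fix an integer $\ell\ge2B^4/\eta$ and let
\[
y=\sum_{k<\ell}(1-k/\ell)F_k\phi .
\]
By \eqref{energy}, $\E y^\top Ly\le\|\phi\|^2+B^4N/\ell+O(1)$. By \eqref{se}, $\E y=\phi+O(1/N)$ entrywise. Applying \eqref{poincare} with $\psi$ equal to each row of $Z$ gives $\E\|Z(y-\phi)\|^2=O(1)$, so that $\E y^\top Zy=\phi^\top Z\phi+O(\sqrt N)$. Hence
\[
\E\,y^\top(Z-L)y\ge\eta N/2-o(N).
\]
Each $y_i$ is a Gaussian polynomial of degree less than $\ell$, and it has bounded second moment by \eqref{poincare}. Hypercontractivity gives $\E y_i^4\le C(B,\eta)$.

Let $\bar y$ be $y$ clipped to $[-R,R]$. Then $\E\|y-\bar y\|^2\le CN/R^2$. For a large $R=R(B,\eta)$, the Cauchy--Schwarz inequality gives $\E\,\bar y^\top(Z-L)\bar y\ge\eta N/4-o(N)$. For $s^2\le1/(BR^2)$, Lemma~\ref{primal} with $u=s\bar y$ yields
\[
\E\mathcal V(Z)\ge\big(s^2\eta/4-C(B,\eta)s^4\big)N-o(N).
\]
Choosing $s$ small completes the proof.
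\end{proof}

\paragraph{\textbf{Back to the spiked model}}
It remains to check the hypotheses of Proposition~\ref{core} for the random matrix $Z$ in \eqref{reduce}.

\begin{proof}[Proof of Theorem~\ref{main}]
We condition on $\xs$. Since $T_{ij}\le B^2/N$, we have $\|Z\|_F\le B^2\|\xs\|^2/N\le2B^2$ with probability tending to one. Proposition~\ref{core} thus applies with a larger constant in place of $B$. Its variance bound turns statements about $\E\mathcal V$ into statements in probability.

Let $\bar x_i=\xs_i1_{|\xs_i|\le R}$ and $\gamma=\E\bar x_i^2\le1$. By independence, $\E\|T(D_{\bar x}^2-\gamma I)T\|_F^2=O(1/N)$. For fixed $k$ and $R$ it follows that
\[
(D_{\bar x}TD_{\bar x})^k=\gamma^{k-1}D_{\bar x}T^kD_{\bar x}+o_P(1)
\]
in operator norm. Hence $\|D_{\bar x}TD_{\bar x}\|_{op}\le R^{2/k}\|T\|_{op}+o_P(1)$. Moreover $\|Z-D_{\bar x}TD_{\bar x}\|_F\le2B^2\|\xs\|\|\xs-\bar x\|/N$. Letting $k\to\infty$ and then $R\to\infty$, we obtain
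\begin{equation}\label{Znorm}
\|Z\|_{op}\le\sqrt{\lambda_\infty}+o_P(1).
\end{equation}

(i) This follows from \eqref{twosided} and \eqref{Znorm}, with $Z=0$ when there is no spike.

(ii) Let $M^\pm=M_w\pm s\,a\odot\xs\xt/N$. In \eqref{reduce} this changes $Z$ by at most $sB\|\xs\|^2/N$ in Frobenius norm. For a small fixed $s>0$, \eqref{Znorm} and \eqref{twosided} give $\SDP(M^\pm)=\SDP(M_w)+o_P(N)$. Evaluating both objectives at $X$ yields
\[
\frac sN\,|\xt(a\odot X)\xs|\le\gap(X)+o_P(N).
\]

(iii) Choose $R$ so that $\gamma\sqrt{\lambda_\infty}>1$. Since $T$ has nonnegative entries, there is $\psi$ with $T\psi=\sqrt{\lambda_w}\,\psi$ and $\|\psi\|^2=N$. For large $N$ we have $\lambda_w\ge1$, and this equation gives $\|\psi\|_\infty\le B^2$. Take $\phi=\psi\odot\bar x$. By independence, $\E\|T(\phi\odot\xs-\gamma\psi)\|^2=O(1)$. Therefore
\[
\phi^\top Z\phi=\gamma^2\sqrt{\lambda_\infty}\,N+o_P(N),\qquad \|\phi\|^2=\gamma N+o_P(N).
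\]
The last part of Proposition~\ref{core} now gives the bound on $\SDP(M_w)$. Finally, (i) applied to the noise alone shows that, uniformly over feasible $X$,
\[
\langle M_w,X\rangle\le2\sum_ir_i+o_P(N)+\frac1N\,\xt(w\odot X)\xs .
\]
The overlap bound follows.
\end{proof}

\section{Weights adapted to the noise profile}

\paragraph{\textbf{Optimizing the transition}}
The matrix $T$ is the entrywise geometric mean of $P$ and $K$. The inequality $\lambda_w\le\lambda(\Delta)$ is therefore a case of the classical bound on the spectral radius of such a mean \cite{KO}. The proof below also identifies the case of equality.

\begin{proof}[Proof of Theorem~\ref{opt}]
Write $\lambda=\lambda(\Delta)$. The nonnegative symmetric matrix $P$ fixes the positive vector $r$, so $\|P\|_{op}=1$. Let $\psi\ge0$ be a unit top eigenvector of $T=\sqrt{P\odot K}$. Then
\[
2\sqrt{\lambda_w/\lambda}=\psi^\top P\psi+\frac{\psi^\top K\psi}{\lambda}-\sum_{i,j}\psi_i\psi_j\Big(\sqrt{P_{ij}}-\sqrt{K_{ij}/\lambda}\Big)^2\le2 .
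\]
Equality forces $\psi$ to be proportional to $v$, hence positive, and then it forces $P=K/\lambda$. In that case $r$ is proportional to $v$. Since $w_{ij}^2=Nr_ir_jP_{ij}/\Delta_{ij}$, the matrix $w$ is proportional to $w^\star$. Conversely, $w=w^\star$ gives $r=\sqrt\lambda\,v$ and $T=K/\sqrt\lambda$, so $\lambda_w=\lambda$. Scaling $w$ does not change $\lambda_w$.

For $w=1/\Delta$ we have $r_i^2=(K\one)_i$, which gives the stated formula. These weights are proportional to $w^\star$ exactly when $v_iv_j$ is constant on the support of $K$. By irreducibility, this means that $v$ is constant, or that the support is bipartite and $v$ is constant on each side. The equation $Kv=\lambda v$ transfers either property to $K\one$. Conversely, if $K$ is regular or biregular, then $\sqrt{K\one}$ is a positive eigenvector of $K$, and so it is proportional to $v$.
\end{proof}

\begin{remark}
The noise variances $w_{ij}^2\Delta_{ij}$ can be viewed as the conductances of a random walk. The likelihood weights give the simple random walk on $K$. The optimal weights give conductances proportional to $v_iK_{ij}v_j$, which define the maximal entropy random walk \cite{BDLW}.
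\end{remark}

\paragraph{\textbf{Stability under corruptions}}
We use Grothendieck's inequality, as in \cite{GV}. It states that for vectors $y_i,z_j$ in a real Hilbert space,
\begin{equation}\label{groth}
\Big|\sum_{i,j}M_{ij}\langle y_i,z_j\rangle\Big|\le2\|M\|_{\infty\to1}\max_i\|y_i\|\max_j\|z_j\| .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{robust}]
For $w=w^\star$ we have $w_{ij}^2\Delta_{ij}\le1/\Delta_{ij}$, $r=\sqrt{\lambda(\Delta)}\,v$ and $\lambda_w=\lambda(\Delta)$. Thus Assumption~\ref{ass} holds with $\lambda_\infty>1$. By \eqref{groth}, replacing $Y$ by $Y'$ changes the objective by at most $cN/2$ at every feasible point. Any maximizer for $Y'$ therefore has $\gap(X)\le cN$.
\end{proof}

\appendix

\section{Proof of Theorem~\ref{mle}}

Let $\Lambda=1/\varepsilon$. We will choose a small $\omega\in(0,1/2]$ and then a large integer $t$. Take $|C_1|=n$ and $|C_2|=m=t^2n$. Let $K_{ij}$ equal $\Lambda/n$ inside $C_1$, $t^{-4}/m$ inside $C_2$, and $\kappa=\omega/\sqrt{nm}$ between the blocks. The variances $1/(NK_{ij})$ do not depend on $n$.

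The first diagonal block is a homogeneous model with signal-to-noise ratio $\Lambda$. Thus $\lambda(\Delta)\ge\Lambda$, and (ii) is the classical formula $1-1/\Lambda$ for the squared overlap \cite{BGN}. The row sums of $K$ are at least $\omega t$ on $C_1$ and at least $\max(\omega/t,t^{-4})$ on $C_2$. Theorem~\ref{opt} then gives
\[
\sqrt{\lambda_{1/\Delta}}\le\Lambda/\sqrt{\omega t}+\sqrt\omega+t^{-2},
\]
which proves (i). We prove (iii) in three steps.

\smallskip
\emph{Step 1: the estimator nearly maximizes the off-diagonal term.}
The estimator maximizes $\frac12x^\top Hx$, where $H=K\odot\xs\xt+\sqrt K\odot A$. Subscripts $1$ and $2$ now denote blocks. With probability tending to one, $\|H_{11}\|_{op}\le4\Lambda$ and $\|H_{22}\|_{op}\le4t^{-2}$. The diagonal blocks then contribute at most $4\Lambda n$ in absolute value, so $\hat x_1$ maximizes $\|H_{12}^\top\sigma\|_1$ over $\sigma\in\{\pm1\}^n$ up to an error of $8\Lambda n$.

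Write $H_{12}=\sqrt\kappa\,J$, where $J=\sqrt\kappa\,\xs_1\xt_2+A_{12}$ has columns $J_\mu$. Define
\[
f_\mu(\sigma)=\frac{|J_\mu\cdot\sigma|}{\sqrt n}-\sqrt{\frac2\pi},\qquad \mathcal H(\sigma)=\frac1t\sum_{\mu=1}^mf_\mu(\sigma).
\]
Up to an additive constant, $\|H_{12}^\top\sigma\|_1=\sqrt{\omega t}\,\mathcal H(\sigma)$. Hence, with probability tending to one,
\[
\hat x_1\in\mathcal S=\{\sigma:\mathcal H(\sigma)\ge\max\mathcal H-\zeta n\},\qquad \zeta=8\Lambda/\sqrt{\omega t}.
\]

\smallskip
\emph{Step 2: the set $\mathcal S$ is small.}
Let $\mathbb Q$ be the law under which $J$ is standard Gaussian and independent of $\xs$. Put $\Phi(\beta)=\log\sum_\sigma e^{\beta\mathcal H(\sigma)}$. Since $\Phi(2\beta)\le\Phi(\beta)+\beta\max\mathcal H$,
\begin{equation}\label{count}
\log|\mathcal S|\le\Phi(\beta)-\beta\max\mathcal H+\beta\zeta n\le2\Phi(\beta)-\Phi(2\beta)+\beta\zeta n .
\end{equation}
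Under $\mathbb Q$ the $f_\mu$ are independent centered processes with covariance $\xi(\rho)$, where $\rho=\sigma\cdot\sigma'/n$. The absolute value is even, so its Hermite expansion gives $\xi(\rho)\le\xi(1)\rho^2$.

Replace the $f_\mu$ one at a time by centered Gaussian processes with the same covariance. Let $\langle\cdot\rangle$ be the Gibbs average without the current term $f$, and let $g(s)=\log\langle e^{sf}\rangle$. The expectations of $g'(0)$ and $g''(0)$ do not change under the replacement. For $0\le s\le1$, Jensen's inequality gives $|g'''(s)|\le8\langle|f|^3e^{sf}\rangle\langle e^{-sf}\rangle$, whose expectation is bounded by a universal constant. For $t\ge2\beta$, the replacements therefore change $\E_{\mathbb Q}\Phi(\beta)$ and $\E_{\mathbb Q}\Phi(2\beta)$ by at most $Cm(\beta/t)^3=Cn\beta^3/t$.

In the Gaussian model, now let $\langle\cdot\rangle$ be the full Gibbs average at inverse temperature $\beta$. Integration by parts gives
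\[
\beta n\,\xi(1)\big(1-\E\langle\rho^2\rangle\big)\le\E\langle\mathcal H\rangle\le\E\max\mathcal H\le n\sqrt{2\xi(1)\log2}.
\]
So two independent samples differ, up to a global sign, in an expected fraction at most $C/\beta$ of their coordinates. Given one sample, the other is determined by that sign and the set of differences. For large $\beta$, the expected Shannon entropy of the Gibbs measure is thus at most $\log2+nh(C/\beta)$, where $h$ is the binary entropy. The quantity $2\Phi(\beta)-\Phi(2\beta)$ is the R\'enyi entropy of order two, which is no larger. By \eqref{count},
\[
\limsup_{n\to\infty}\frac1n\E_{\mathbb Q}\log|\mathcal S|\le\eta:=h(C/\beta)+C\beta^3/t+\beta\zeta .
\]
For fixed $\omega$, we can make $\eta$ arbitrarily small by choosing $\beta$ and then $t$ large.

To return to the true law of $J$, note that its density with respect to $\mathbb Q$ has second moment
\[
\E\,e^{\kappa(x_1\cdot x_1')(x_2\cdot x_2')}\le\E\,e^{\omega^2(x_1\cdot x_1')^2/(2n)}\le(1-\omega^2)^{-1/2}\le2,
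\]
where $x,x'$ are independent uniform sign vectors. Since $0\le\log|\mathcal S|\le n$, the Cauchy--Schwarz inequality gives $\E\log|\mathcal S|\le n\sqrt{2\eta}+o(n)$.

\smallskip
\emph{Step 3: no element of $\mathcal S$ is close to the signal.}
Given $\xs_1$, the columns of $J$ are independent equal mixtures of $\mathcal N(\pm\sqrt\kappa\,\xs_1,I)$. The density of each with respect to $\mathcal N(0,I)$ has second moment $\cosh(\kappa n)$. The relative entropy of the law of $(\xs_1,J)$ with respect to $\mathbb Q$ is therefore at most $m\log\cosh(\kappa n)\le\omega^2n/2$. Under $\mathbb Q$ the set $\mathcal S$ is independent of $\xs_1$, so
\[
\E_{\mathbb Q}\frac1{|\mathcal S|}\sum_{\sigma\in\mathcal S}e^{(\sigma\cdot\xs_1)^2/(4n)}\le\sqrt2 .
\]
The Donsker--Varadhan inequality now yields
\[
\E\max_{\sigma\in\mathcal S}\frac{(\sigma\cdot\xs_1)^2}{4n}\le\E\log|\mathcal S|+\frac{\omega^2n}2+1 .
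\]
With Step 1, the limit superior in (iii) is at most $4\sqrt{2\eta}+2\omega^2$. Taking $\omega$ small and then $t$ large finishes the proof. \qed

\section{Proof of Theorem~\ref{sparse}}

We follow the interpolation of \cite{MS}. Condition on $\xs$, and discard diagonal entries, which contribute $O_P(\sqrt N)$ to the objective. In both \eqref{model} and \eqref{graph} we have $\E Y_{ij}=\xs_i\xs_j/\sqrt N$. Let $\Xi$ and $\Xi'$ be the centered versions of $M_w$ in the two models. Their entries are independent up to symmetry, and for large $N$,
\[
|\Xi'_{ij}|\le\frac C{\sqrt d},\qquad
\big|\E(\Xi'_{ij})^2-\E\Xi_{ij}^2\big|+\E|\Xi'_{ij}|^3+\E|\Xi_{ij}|^3\le\frac C{N\sqrt d}.
\]
The same bounds hold for the graph with no planted signal.

Parts (i)--(iii) of Theorem~\ref{main} were deduced from the values $\SDP(\Xi+Z)$ for $Z=0$, $Z=w\odot\xs\xt/N$ and $Z=(w\pm sa)\odot\xs\xt/N$. By the Efron--Stein inequality these values have variance $O(N)$ in both models. It therefore suffices to prove that, uniformly over $Z$ with entries bounded by $C/N$,
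\begin{equation}\label{univ}
\lim_{d\to\infty}\limsup_{N\to\infty}\frac1N\big|\E\SDP(\Xi'+Z)-\E\SDP(\Xi+Z)\big|=0 .
\end{equation}

Let $M$ be either $\Xi+Z$ or $\Xi'+Z$. Bernstein's inequality, or the Gaussian tail bound, and a union bound over $4^N$ pairs of sign vectors give $\E\|M\|_{\infty\to1}\le CN$.

Fix a finite $k^{-1/2}$-net $\mathcal N_k$ of the unit sphere of $\mathbb R^k$. Write an optimal $X$ as the Gram matrix of unit vectors $y_i\in\mathbb R^N$. Let $\Gamma$ be a $k\times N$ matrix with independent $\mathcal N(0,1/k)$ entries, and let $\sigma_i\in\mathcal N_k$ be closest to $\Gamma y_i$. Then $\E_\Gamma\langle\Gamma y_i,\Gamma y_j\rangle=X_{ij}$ and $\E_\Gamma\|\sigma_i-\Gamma y_i\|^2\le C/k$. Applying \eqref{groth} in the Hilbert space of square-integrable random vectors gives
\[
0\le\SDP(M)-\max_{\sigma\in\mathcal N_k^N}\sum_{i,j}M_{ij}\langle\sigma_i,\sigma_j\rangle\le Ck^{-1/2}\|M\|_{\infty\to1}.
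\]
For $\beta\ge1$, this maximum is within $\beta^{-1}N\log|\mathcal N_k|$ of
\[
\Psi(M)=\frac1\beta\log\sum_{\sigma\in\mathcal N_k^N}\exp\Big(\beta\sum_{i,j}M_{ij}\langle\sigma_i,\sigma_j\rangle\Big).
\]
The second and third derivatives of $\Psi$ in any entry are bounded by $C\beta^2$. Exchanging the entries of $\Xi$ and $\Xi'$ one at a time thus changes $\E\Psi$ by at most $CN\beta^2/\sqrt d$. The limit superior in \eqref{univ} is therefore at most
\[
C\big(k^{-1/2}+\beta^{-1}\log|\mathcal N_k|+\beta^2d^{-1/2}\big).
\]
Letting $d$, then $\beta$, then $k$ tend to infinity proves \eqref{univ}. \qed

\end{document}
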